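# Solve Times of Averaged Stochastic Approximation: A Random Exponent in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A progress curve records a solver's relative optimality gap over time. A solvability profile records when that gap first falls to a tolerance $\alpha$. We ask whether solvers with asymptotically identical progress curves have the same solvability profiles, and answer the question for Polyak–Ruppert averaging with step sizes $cn^{-a}$, $1/2<a<1$. We assume a smooth objective that is strongly convex toward an interior minimizer, unbiased light-tailed gradient estimates with nonsingular Hölder covariance, and recommendations that are almost surely never exactly optimal. We find the limit law of the solve time $\tau(\alpha)$ as $\alpha\to0$ in every dimension. It is free of the step-size parameters except in dimension two. There, $\log\tau(\alpha)/\log(1/\alpha)$ is asymptotically uniform on $[1/(2-a),1]$ for every such problem. In that dimension, weighting the average polynomially toward recent iterates worsens the limiting progress curve yet improves the limiting solvability profile.

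## 1 Introduction and Motivation

Simulation-optimization solvers are compared largely by experiment. Eckman et al. [2023] base such comparisons on two random objects. The *progress curve* gives the relative optimality gap of the currently recommended solution. The *solve time* $\tau(\alpha)$ is the first time at which that curve is at most $\alpha$. Averaging the distribution function of the solve time over a testbed gives the *solvability profile*.

Those authors view the solve time as an approximate inverse of the progress curve, noting that the curve need not be monotone. We ask how good the approximation is. In particular, if two solvers have asymptotically the same progress curve, must they have asymptotically the same solvability profile?

Polyak–Ruppert averaging [Ruppert, 1988, Polyak and Juditsky, 1992] is a natural test case. Eckman et al. use it to illustrate the difference between recommended and visited solutions, and its first-order behavior does not depend on its step sizes. Its gap after $n$ replications is of order $1/n$, which suggests a solve time of order $1/\alpha$ that is equally insensitive to tuning. The predicted order is wrong in dimensions one and two, and the predicted insensitivity is wrong in dimension two.

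First hitting times are known to flatter noisy solvers. Astete-Morales et al. [2016] exhibit gaps between best-point and recommended-point rates on the noisy sphere, and Lucas et al. [2017] give experimental evidence. Galatolo and Chrétien [2026] study hitting-time distributions of small targets for fixed stationary dynamics, including stochastic gradient descent. Hjort and Fenstad [1992] obtain limit laws for the *last* time an estimator is inaccurate. We know of no earlier limit law for the first time an averaged stochastic approximation is accurate.

Our results have classical relatives. The logarithmic scale of planar Brownian hitting goes back to Spitzer [1958], and the last-exit laws that we use are due to Chung [1973] and Getoor [1979]. Pène et al. [2013] treat visits to small intervals by random walks on the line. In dimensions one and two, however, a Brownian approximation of the solver does not suffice, because the answer depends on scales below its error.

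Under the assumptions of Section 2, our contributions are these:

- In dimension two, we show that the solve time has a random exponent whose law does not depend on the problem. We also obtain the joint limit over several tolerances.
- We find the limit law in all other dimensions. The scale is $\alpha^{-1/3}$ in dimension one and $\alpha^{-1}$ in dimensions three and higher.
- With a further mean-square continuity assumption, we find the joint limit for two solvers run with common random numbers (CRN). This covers dimensions three and higher, and dimension two when both step-size exponents are at least $2/3$.

The noise may depend on the solution and need not have a density. Section 2 gives the setting, Sections 3 and 4 state the results, Section 5 gives examples and Section 6 concludes. The proofs are in the appendices.

## 2 Problems, Solvers and Progress Curves

We minimize $f$ over a compact convex set $\mathcal D\subset\mathbb R^d$, starting at a nonoptimal point $x_0$. By translating and rescaling, we take the minimizer to be $0$, with $f(0)=0$ and $f(x_0)=1$. Thus $f$ is the relative optimality gap. A replication at $x$ with random input $\omega$ returns a gradient estimate $G(x,\omega)$.

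Fix $c>0$, $a\in(1/2,1)$ and $p\ge0$, and put $\gamma_n=cn^{-a}$. Let $\omega_1,\omega_2,\ldots$ be i.i.d., let $X_0=x_0$, and let $\Pi$ be projection onto $\mathcal D$. The solver computes
$$X_n=\Pi\big(X_{n-1}-\gamma_nG(X_{n-1},\omega_n)\big),\qquad Y_n=\frac1{A_n}\sum_{j=1}^nj^pX_j,\qquad A_n=\sum_{j=1}^nj^p,$$
and recommends $Y_n$. Polyak–Ruppert averaging is the case $p=0$. Weights with $p=1$ appear, e.g., in Lacoste-Julien et al. [2012]. We measure time in replications, so
$$\nu_n:=f(Y_n),\qquad \tau(\alpha):=\inf\{n\ge1:\nu_n\le\alpha\}.$$

We assume the following for some $\mu>0$, $\kappa\in(0,1]$ and $K<\infty$.

**A1** The point $0$ is interior to $\mathcal D$, $f$ is $C^1$ on $\mathcal D$ and $C^3$ near $0$, and $x'\nabla f(x)\ge\mu|x|^2$ on $\mathcal D$.

**A2** $\mathbb EG(x,\omega)=\nabla f(x)$ and $\sup_x\mathbb Ee^{\kappa|G(x,\omega)|}<\infty$. The covariance $\Sigma(x)$ of $G(x,\omega)$ satisfies $\|\Sigma(x)-\Sigma\|\le K|x|^\kappa$, where $\Sigma:=\Sigma(0)$ is positive definite.

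**A3** $\Pr\{Y_n=0\}=0$ for every $n$.

Without A3, $\tau(\alpha)$ would stay bounded with positive probability.

Let $H=\nabla^2f(0)$ and $\Gamma=H^{-1}\Sigma H^{-1}$, and let $B$ be Brownian motion with covariance $\Gamma$. Define
$$Z(t):=\frac{p+1}{t^{p+1}}\int_0^ts^p\,dB(s),\qquad V:=\operatorname{cov}Z(1)=\frac{(p+1)^2}{2p+1}\Gamma.$$
The standard theory of averaging, rederived in Lemma 1, gives
$$\sqrt N\,Y_{\lfloor Nt\rfloor}\Rightarrow Z(t),\qquad N\nu_{\lfloor Nt\rfloor}\Rightarrow\tfrac12Z(t)'HZ(t)\tag{1}$$
as processes on compact subsets of $(0,\infty)$. The limiting progress curve does not depend on $c$ or $a$. Its mean and quantiles are strictly increasing in $p$.

We write $\mathcal T_\alpha=\{x\in\mathcal D:f(x)\le\alpha\}$ for the target and $\mathcal E=\{x:x'Hx\le2\}$. By A1, for every $\epsilon\in(0,1)$ and all small $\alpha$,
$$(1-\epsilon)\sqrt\alpha\,\mathcal E\subset\mathcal T_\alpha\subset(1+\epsilon)\sqrt\alpha\,\mathcal E.\tag{2}$$

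## 3 Solve Times

All limits of solve times are taken as $\alpha\to0$.

### 3.1 Two Decision Variables

**Theorem 1** *Let $d=2$, let A1–A3 hold, and put $t_a=1/(2-a)$.*

1. *$\log\tau(\alpha)/\log(1/\alpha)\Rightarrow U$, where*
$$\Pr\{U>t\}=\Big(\frac{1-t}{1-t_a}\Big)^{2p+1},\qquad t_a\le t\le1.$$
*In particular, $U$ is uniform on $[t_a,1]$ when $p=0$.*

2. *Let $\mathcal N$ be a Poisson process on $(0,\infty)\times(1,2-a]$ with mean measure $(2p+1)v^{-1}dv\,\pi(dz)$, where $\pi([z,2-a])=1/(z-1)$. The finite-dimensional distributions of $\{\log\tau(\alpha^x)/\log(1/\alpha):x>0\}$ converge to those of*
$$U(x):=\inf\{v:(v,z)\in\mathcal N,\ vz\ge x\}.$$

The Hessian, the noise distribution and $c$ all disappear from the limit. On any finite testbed of such problems, the fraction of macroreplications that are $\alpha$-solved within $\alpha^{-t}$ replications therefore has expectation tending to $\Pr\{U\le t\}$. For $t<1$, however, (1) shows that the recommendation *at* that time meets the tolerance with probability tending to zero.

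Part 2 describes the cause. A point $(v,z)$ represents a brief dip of the progress curve, near time $n=\alpha^{-v}$, from its usual height $n^{-1}$ to $n^{-z}$. The solve time is the time of the first sufficiently deep dip.

The cutoff $2-a$ has a geometric explanation. The path of $Y_n$ resembles Brownian motion at distances larger than
$$b_n:=n^{a/2-1},$$
and resembles a smooth curve at smaller distances. Planar Brownian motion hits a small disc with only logarithmically small probability, while a smooth curve does so with probability proportional to the radius. The target becomes accessible when $b_n$ falls to $\sqrt\alpha$, at time $\alpha^{-t_a}$.

### 3.2 Other Dimensions

When $d=1$, let $L(t)=\lim_{\epsilon\downarrow0}(2\epsilon)^{-1}\int_0^t\mathbb I(|Z(s)|\le\epsilon)\,ds$ be the local time of $Z$ at zero.

**Theorem 2** *Let A1–A3 hold.*

1. *If $d=1$, then $\Pr\{\alpha^{1/3}\tau(\alpha)>t\}\to\mathbb E\exp(-\sqrt{8/H}\,L(t))$ for every $t>0$.*
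2. *If $d\ge3$, then $\alpha\tau(\alpha)\Rightarrow\tau_Z:=\inf\{t>0:Z(t)\in\mathcal E\}$, and $0<\tau_Z<\infty$ almost surely.*
3. *If $d\ge3$ and $p=0$, then $\tau_Z$ is a scale mixture of $\chi^2_{d-2}$ laws. If also $\Sigma=\varsigma^2H$, then*
$$\alpha\tau(\alpha)\Rightarrow\tfrac12\varsigma^2\chi^2_{d-2},\qquad\text{whereas}\qquad n\nu_n\Rightarrow\tfrac12\varsigma^2\chi^2_d.$$

None of these limits involves $c$ or $a$. Part 3 measures the error in treating the solve time as the inverse of the progress curve: in that setting it is exactly two degrees of freedom.

## 4 Do Common Random Numbers Synchronize Solve Times?

Eckman et al. [2023] use CRN to estimate *difference profiles*, the differences between two solvability profiles. Consider two of our solvers with the same $p$, the same inputs $\omega_n$, and parameters $(c_1,a_1)$ and $(c_2,a_2)$, where $a_1\le a_2$. We need one more assumption.

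**A4** $\mathbb E|G(x,\omega)-G(0,\omega)|^2\le K|x|$ on $\mathcal D$.

**Theorem 3** *Let A1–A4 hold for both solvers.*

1. *In every dimension, $n(\nu_n^{(1)}-\nu_n^{(2)})\to0$ almost surely.*
2. *If $d\ge3$, then $\tau_1(\alpha)/\tau_2(\alpha)\to1$ in probability.*
3. *Let $d=2$ and $a_1\ge2/3$. Let $U_1$ and $U_2$ be independent, with the laws that Theorem 1 assigns to the two solvers. Then*
$$\frac{(\log\tau_1(\alpha),\log\tau_2(\alpha))}{\log(1/\alpha)}\Rightarrow\begin{cases}(U_1,U_2)&\text{if }U_1<t_{a_2},\\(U_2,U_2)&\text{otherwise.}\end{cases}$$

In Part 3 the scaled progress curves merge on almost every macroreplication. Nevertheless, if $a_1<a_2$, the first solver is faster by a power of $1/\alpha$ with positive limiting probability. The limiting exponents are ordered, so CRN asymptotically minimizes, among all couplings, the variance of the paired difference of solve indicators at each time $\alpha^{-t}$.

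## 5 Examples

Take any two-dimensional problem for which A1–A3 hold.

*Equal progress, unequal profiles.* Let $p=0$, and compare $a=2/3$ with $a=9/10$. The limiting progress curves coincide. The limiting probabilities of $\alpha$-solving within $\alpha^{-10/11}$ replications are $7/11$ and $0$, respectively.

*Opposite rankings.* Let $a=2/3$, and compare $p=0$ with $p=1$. The second solver's limiting mean and quantile progress are worse by a factor of $4/3$. Its limiting probability of $\alpha$-solving within $\alpha^{-t}$ replications is nevertheless higher for every $t\in(3/4,1)$. At $t=7/8$ the two probabilities are $1/2$ and $7/8$.

## 6 Conclusions

For averaged stochastic approximation under A1–A3, dimension two is the only dimension in which the limit law of the solve time depends on the step sizes. In that dimension a solvability profile at a strict tolerance measures chance encounters with the optimum, and it can reverse the ranking given by progress curves. The two plots should therefore be read together.

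Our results concern the true objective, with no postreplication error, and gradient-based solvers. We give no convergence rates, and the logarithmic scale in Theorem 1 suggests slow convergence. The joint law of the solve times under CRN is not determined here for $d=1$, or for $d=2$ with $a_1<2/3$.

# Appendices

## A Preliminary Estimates

Let $\mathcal F_k=\sigma(\omega_1,\ldots,\omega_k)$, let $\mathbb E_k$ be expectation given $\mathcal F_k$, and let $\varphi_S$ be the $N(0,S)$ density. The constant $K$ may change from line to line. For matrices, $\asymp$ refers to the positive semidefinite order.

A possibly random term is *negligible*, written $\mathrm{negl}$, if its expected absolute value is $O(n^{-q})$ for every $q$, uniformly in the other parameters. Negligibility is preserved by polynomial factors and by sums of polynomial length.

Put
$$\xi_j=G(X_{j-1},\omega_j)-\nabla f(X_{j-1}),\qquad\zeta_j=G(X_{j-1},\omega_j)-HX_{j-1}.$$
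By A1, $\zeta_j-\xi_j=O(|X_{j-1}|^2)$.

**Lemma 1** *For every $q\ge2$, $\|X_n\|_q\le K\gamma_n^{1/2}$ and*
$$\Big\|Y_n+A_n^{-1}H^{-1}\sum_{j\le n}j^p\xi_j\Big\|_q\le Kn^{\max(a/2,\,1-a)-1}.\tag{3}$$
*Moreover, $\|Y_n\|_q\le Kn^{-1/2}$, and (1) holds.*

*Proof.* For even $q$, let $m_q(n)=\mathbb E|X_n|^q$. Projection does not increase the norm, so a Taylor expansion and A1–A2 give
$$m_q(n)\le(1-q\mu\gamma_n)m_q(n-1)+K\gamma_n^2m_{q-2}(n-1)+K\gamma_n^q.$$
Since $\gamma_{n-1}/\gamma_n=1+o(\gamma_n)$, induction on $q$ and $n$ gives $m_q(n)=O(\gamma_n^{q/2})$. Hence, for each $\epsilon>0$, the event $|X_n|>n^{\epsilon-a/2}$ has negligible probability. So does the event that the projection is active at step $n$.

It follows that $HX_{j-1}=(X_{j-1}-X_j)/\gamma_j-\zeta_j$, up to a projection term with negligible $L^q$ norm. Multiply by $j^p$ and sum. Summation by parts bounds the contribution of the increments by $Kn^{p+a/2}$ in $L^q$. Replacing $\zeta_j$ by $\xi_j$ costs $Kn^{p+1-a}$, and replacing $X_{j-1}$ by $X_j$ on the left costs $Kn^p$. This proves (3).

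The right side of (3) is a power of $n$ smaller than $n^{-1/2}$. Taking $q$ large shows that the remainder is $o(n^{-1/2})$ almost surely. Burkholder's inequality and the martingale functional central limit theorem give the other claims. $\square$

From now on, $\theta n\le k\le n$ for a fixed $\theta\in(0,1/2]$, and $n$ is large. Constants may depend on $\theta$, except for $K_0$. Put $\Phi_{j,n}=\prod_{i=j+1}^n(I-\gamma_iH)$. Outside an event of negligible probability no projection is active after time $k$ and up to time $n$, and then
$$X_n=\Phi_{k,n}X_k-\sum_{j=k+1}^n\gamma_j\Phi_{j,n}\zeta_j,\qquad Y_n=M_{k,n}-\sum_{j=k+1}^nW_{j,n}\zeta_j,$$
where
$$W_{j,n}=\frac{\gamma_j}{A_n}\sum_{i=j}^ni^p\Phi_{j,i},\qquad M_{k,n}=\frac{A_k}{A_n}Y_k+D_{k,n}X_k,\qquad D_{k,n}=\frac1{A_n}\sum_{i=k+1}^ni^p\Phi_{k,i}.$$

Let $C_{k,n}=\sum_{j=k+1}^nW_{j,n}\Sigma W_{j,n}$ and $l=n-k$. Diagonalizing $H$ and comparing with geometric sums gives $W_{j,n}\asymp n^{-1}\min\{(n-j+1)\gamma_n,1\}I$, and
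$$C_{k,n}\asymp n^{-2}l\min(l\gamma_n,1)^2I,\qquad D_{k,n}\asymp n^{-1}\min(l,\gamma_n^{-1})I.\tag{4}$$
In particular, for each $\epsilon>0$,
$$\rho^2I+C_{k,n}\asymp(\rho^2+l/n^2)I\ \text{ if }\rho\ge b_n,\qquad |M_{k,n}|\le|Y_k|+n^\epsilon b_n,\tag{5}$$
the second bound holding outside an event of negligible probability.

We also have the telescoping identity $\sum_{i=j}^n\gamma_{i+1}H\Phi_{j,i}=I-\Phi_{j,n+1}$, and $\gamma_ji^p=j^p\gamma_{i+1}[1+O((i-j+1)/n)]$. Therefore
$$W_{j,n}=A_n^{-1}j^p\big[H^{-1}(I-\Phi_{j,n+1})+O(n^{a-1})\big],$$
and summing over $j$ gives
$$C_{k,n}=n^{-1}\big(1-(k/n)^{2p+1}\big)(V+o(1))+O(b_n^2).\tag{6}$$

The next lemma is a Gaussian approximation with small *relative* error, valid far below the scale $b_n$. It combines Lindeberg's replacement method with the log-determinant bound familiar from Lai and Wei [1982].

**Lemma 2** *Fix $\epsilon>0$ and an integer $d'$. Let $Q_j$, $j>k$, be deterministic $d'\times d$ matrices with $Q_j=0$ for $j>n$ and $\|Q_j-Q_{j+1}\|\le K\gamma_n$. Let $n^{2\epsilon-2a}I\preceq S\preceq n^2I$, and put $S_j=S+\sum_{i>j}Q_i\Sigma Q_i'$. Uniformly in these choices and in $\mathcal F_k$-measurable $z$,*
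$$\mathbb E_k\varphi_S\Big(z-\sum_{j>k}Q_j\zeta_j\Big)=(1+o(1))\varphi_{S_k}(z)+\mathrm{negl}.$$

*Proof.* Put $\eta_j=\|S_j^{-1/2}Q_j\|$. Taking a trace shows that $\sum_{i>j}\|S_j^{-1/2}Q_i\|^2\le K$. Among the $\lceil n^{\epsilon/2}\rceil$ indices following $j$, some $i$ therefore has $\|S_j^{-1/2}Q_i\|\le Kn^{-\epsilon/4}$. For this index, $\|S_j^{-1/2}(Q_j-Q_i)\|\le Kn^{-\epsilon/2}$.

Also, $\det S_{j-1}/\det S_j\ge1+\lambda_{\min}(\Sigma)\eta_j^2$, and $\det S_k/\det S$ is polynomially bounded. With Cauchy–Schwarz, these facts give
$$\max_j\eta_j\le Kn^{-\epsilon/4},\qquad\sum_j\eta_j^2\le K\log n,\qquad\sum_j\eta_j\le K\sqrt{n\log n}.\tag{7}$$

Let $z_k=z$ and $z_j=z_{j-1}-Q_j\zeta_j$. With $w=S_j^{-1/2}z_{j-1}$ and $\Delta=S_j^{-1/2}Q_j\zeta_j$,
$$\varphi_{S_j}(z_j)=\varphi_{S_j}(z_{j-1})\exp(w'\Delta-|\Delta|^2/2).$$
All the densities are polynomially bounded. By A2, restricting to $|\zeta_j|\le\log^2n$ therefore changes conditional expectations negligibly. On that event, the left side is negligible if $|w|>\log^2n$. Otherwise the exponential equals
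$$1+w'\Delta+\tfrac12\big((w'\Delta)^2-|\Delta|^2\big)+O(\eta_j^3\log^{12}n).$$
The same statements hold with an independent $N(0,\Sigma)$ vector in place of $\zeta_j$. In that case the conditional expectation is exactly $\varphi_{S_{j-1}}(z_{j-1})$.

Fix $a'\in(1/2,a)$. Except with negligible probability, $|X_{j-1}|^2\le n^{-a'}$. Then $|\mathbb E_{j-1}\zeta_j|\le Kn^{-a'}$ and $\|\mathbb E_{j-1}\zeta_j\zeta_j'-\Sigma\|\le Kn^{-\kappa a'/2}$. Comparing the two expansions gives
$$\mathbb E_{j-1}\varphi_{S_j}(z_j)=(1+O(e_j))\varphi_{S_{j-1}}(z_{j-1})+\mathrm{negl},$$
where
$$e_j=\big(\eta_jn^{-a'}+\eta_j^2n^{-\kappa a'/2}+\eta_j^3\big)\log^{12}n.$$
The $e_j$ are deterministic, and $\sum_je_j\to0$ by (7). Iterating the upper and lower bounds proves the lemma. $\square$

The weights $Q_j=nW_{j,n}$ satisfy the hypothesis of Lemma 2. Indeed, $\Psi_j:=\sum_{i=j}^ni^p\Phi_{j,i}$ is $O(n^p/\gamma_n)$ and obeys $\Psi_j=j^pI+(I-\gamma_{j+1}H)\Psi_{j+1}$, so its increments are $O(n^p)$. Hence, uniformly in $y$ and in $n^{\epsilon-1-a}\le\rho\le1$,
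$$\mathbb E_k\varphi_{\rho^2I}(Y_n-y)=(1+o(1))\varphi_{\rho^2I+C_{k,n}}(M_{k,n}-y)+\mathrm{negl}.\tag{8}$$

For $k=\lceil\theta n\rceil$, Lemma 1 and (4) give $\sqrt n\,\mathbb E|M_{k,n}|\le K_0\sqrt\theta+o(1)$. By (6), whenever $0\le\rho=o(n^{-1/2})$,
$$\mathbb E\big|n^{-d/2}\varphi_{\rho^2I+C_{k,n}}(M_{k,n})-\varphi_V(0)\big|\le K_0\sqrt\theta+o(1).\tag{9}$$

**Lemma 3** *Early solves are unlikely, in the following sense.*

1. *If $d=1$, then $\limsup\Pr\{\tau(\alpha)\le s\alpha^{-1/3}\}\le Ks^{3/2}$.*
2. *If $d=2$ and $t<t_a$, then $\Pr\{\tau(\alpha)\le\alpha^{-t}\}\to0$.*
3. *If $d\ge3$, then $\limsup\Pr\{\tau(\alpha)\le s/\alpha\}\le Ks^{d/2-1}$.*

*Proof.* Take $k=\lceil n/2\rceil$ in (8). For $n^{\epsilon-1-a}\le r\le1$, this gives
$$\mathbb E\varphi_{r^2I}(Y_n)\le Kn^{d/2},\qquad\text{and hence}\qquad\Pr\{|Y_n|\le r\}\le K(r\sqrt n)^d.\tag{10}$$
Let $P(n,r)$ be the probability that $|Y_m|\le r$ for some $m\in[n,2n)$.

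Suppose $d=2$ and $1/n\le r\le b_n$. Except with negligible probability, $|X_i|\le n^{\epsilon-a/2}$ throughout $[n,3n]$. A visit at time $m$ then forces $|Y_i|\le Kr$ for $0\le i-m\le rn^{1+a/2-\epsilon}$. By (10), the expected number of $i\in[n,3n]$ with $|Y_i|\le Kr$ is $O(n^2r^2)$. Markov's inequality gives
$$P(n,r)\le Kn^\epsilon r/b_n\qquad(r\ge1/n),\tag{11}$$
the case $r>b_n$ being trivial.

Suppose $d\ge3$ and $n^\epsilon b_n\le r\le n^{-1/2}$. On $\{|Y_m|\le r\}$, (5) and (8) give $\mathbb E_m\varphi_{r^2I}(Y_i)\ge r^{-d}/K-\mathrm{negl}$ for $0\le i-m\le n^2r^2$. Conditioning on the first visit and using (10) gives
$$P(n,r)\le K(r\sqrt n)^{d-2}\qquad(r\ge n^\epsilon b_n),\tag{12}$$
the case $r>n^{-1/2}$ being trivial.

By A3, $\Pr\{\tau(\alpha)\le n_0\}\to0$ for each fixed $n_0$. For later times, sum (10) over all $n$ when $d=1$, and sum (11) or (12) over $n=2^in_0$ otherwise. In each term take $r$ to be the larger of $K\sqrt\alpha$ and the smallest permitted radius.

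The terms from $K\sqrt\alpha$ give the stated bounds. For $d=2$ their sum is $O(\alpha^{1/2-t/(2t_a)-\epsilon t})$, which vanishes for small $\epsilon$. The terms from the smallest radii are, respectively,
$$n^{\epsilon-a-1/2},\qquad n^{\epsilon-a/2},\qquad n^{(d-2)(\epsilon-(1-a)/2)}.$$
For small $\epsilon$, their sums vanish as $n_0\to\infty$. $\square$

## B Proof of Theorem 1

Put $\ell=\log(1/\alpha)$, $u(n)=(\log n)/\ell$ and
$$\lambda(v)=\frac{2p+1}{1-v}\,\mathbb I(v>t_a),\qquad0\le v<1.$$

**Lemma 4** *Let $d=2$ and $0\le s<t<1$. Let $\mathcal T$ be $\mathcal T_\alpha$ or $\mathcal T_{2\alpha}$, and let $\sigma=\inf\{n\ge\alpha^{-s}:Y_n\in\mathcal T\}$. For any events $\Omega_\alpha\in\mathcal F_{\lfloor\alpha^{-s}\rfloor}$,*
$$\Pr\{\Omega_\alpha,\ u(\sigma)>t\}-\Pr\{\Omega_\alpha\}\exp\Big(-\int_s^t\lambda(v)\,dv\Big)\to0.$$

*Proof.* We weight visits so that each cluster has expected weight one, following the clumping idea in Aldous [1989]. Put $\rho=\sqrt\alpha/\ell$, $k(n)=\lceil\theta n\rceil$ and
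$$\lambda_n=\frac{2p+1}{n\log(1/(n\alpha))},\qquad h_n=\frac{\lambda_n}{n\varphi_V(0)}\,\varphi_{\rho^2I}(Y_n)\,\mathbb I(Y_n\in\mathcal T).$$
The estimates below are uniform when $u(m)$ and $u(n)$ lie in a compact subset of $(t_a,1)$. There, $n\alpha$ and $b_n/\rho$ are polynomially small, and sums of $\lambda_n$ converge to integrals of $\lambda$. By (2), deleting the indicator changes $h_n$ negligibly.

*Step 1: mean weights.* Equations (8) and (9) give
$$\mathbb E\big|\mathbb E_{k(n)}h_n-\lambda_n\big|\le\big(K_0\sqrt\theta+o(1)\big)\lambda_n.\tag{13}$$
We claim that, on $\{Y_m\in\mathcal T\}$,
$$\mathbb E_m\sum_{n:\,k(n)<m\le n}h_n=1+o(1)+\mathrm{negl}.\tag{14}$$
By (8), the left side equals
$$\frac{(1+o(1))(2p+1)}{\varphi_V(0)\log(1/(m\alpha))}\sum_nn^{-2}\varphi_{\rho^2I+C_{m,n}}(M_{m,n})+\mathrm{negl}.$$
With $l=n-m$, each summand is at most $K/(m^2\rho^2+l)$ by (5). The ranges $l\le m^2\alpha\ell$ and $m/\ell\le l\le m/\theta$ thus contribute $O(\log\ell)$ to the sum.

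Between these ranges, (5) and (6) give
$$\rho^2I+C_{m,n}=(2p+1)lm^{-2}(V+o(1)),\qquad|M_{m,n}|^2=O(\alpha)=o(l/m^2).$$
The summand is then $(1+o(1))\varphi_V(0)/((2p+1)l)$. The sum of $1/l$ over this range is $\log(1/(m\alpha))+O(\log\ell)$. Since $\log(1/(m\alpha))\asymp\ell$, (14) follows.

*Step 2: an upper bound.* Let $t_a<t_1<t_2<1$. Apply (14) at the first visit to $\mathcal T$ with $u(n)\in[t_1,t_2]$, and bound the total expected weight by (13). Letting $\theta\to0$ gives
$$\limsup\Pr\{Y_n\in\mathcal T\text{ for some }n\text{ with }u(n)\in[t_1,t_2]\}\le\int_{t_1}^{t_2}\lambda(v)\,dv.\tag{15}$$

*Step 3: the case $s>t_a$.* Pass to a subsequence along which $\Pr\{\Omega_\alpha\}$ converges and $\Pr\{\Omega_\alpha,u(\sigma)>v\}$ converges to a monotone function $F(v)$ at its continuity points. Take continuity points $s<t_1<t_2<1$. Since $h_n>0$ forces $\sigma\le n$,
$$\sum_{t_1<u(n)\le t_2}\mathbb E[h_n;\Omega_\alpha,\sigma>k(n)]=\mathbb E\Big[\sum_{t_1<u(n)\le t_2}h_n\mathbb I(k(n)<\sigma\le n);\Omega_\alpha\Big].$$
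By (13), the left side is $\int_{t_1}^{t_2}\lambda F+O(\sqrt\theta)+o(1)$.

On the right, note that $u(n)-u(k(n))=O(1/\ell)$. Unless $u(\sigma)$ is within $O(1/\ell)$ of an endpoint, the inner sum is either empty or the full sum in (14) with $m=\sigma$. Near the endpoints it is bounded by that full sum. The right side therefore tends to $F(t_1)-F(t_2)$.

Letting $\theta\to0$ shows that $F'=-\lambda F$ on $(s,1)$. By (15), $F(s+)=\lim\Pr\{\Omega_\alpha\}$. This determines $F$ and proves the lemma for $s>t_a$.

*Step 4: the case $s\le t_a$.* By Lemma 3, visits with $u(n)\le t_a-\delta$ have vanishing probability. Fix $x\in(t_a,1)$. For small $\alpha$, $\mathcal T\subset\mathcal T_{\alpha^x}$. Apply (15) with $\alpha^x$ in place of $\alpha$, which replaces the clock $u$ by $u/x$. Since $t_a/x\in(t_a,1)$, visits with $|u(n)-t_a|\le\delta$ have limiting probability $O(\delta)$.

This proves the claim for $t\le t_a$. For $t>t_a$, use Step 3 from the starting point $t_a+\delta$ and let $\delta\to0$. $\square$

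Part 1 of the theorem is the case $s=0$.

For Part 2, take $0<x_1<\cdots<x_r$ and $0=t_0<t_1<\cdots<t_r$ with $t_i<x_i$. The targets are nested. Hence $u(\tau(\alpha^{x_i}))>t_i$ for all $i$ exactly when, for each $i$, the set $\mathcal T_{\alpha^{x_i}}$ is avoided while $u(n)\in[t_{i-1},t_i]$. Applying Lemma 4 successively at the tolerances $\alpha^{x_i}$, we find that this probability tends to
$$\exp\Big(-\sum_{i=1}^r\int_{t_{i-1}}^{t_i}\frac{2p+1}{x_i-v}\,\mathbb I(v>t_ax_i)\,dv\Big).$$
This is the probability that $\mathcal N$ has no point with $v\in(t_{i-1},t_i]$ and $vz\ge x_i$ for any $i$, which is $\Pr\{U(x_i)>t_i\text{ for all }i\}$. Monotonicity in the tolerance and Part 1 reduce all other joint survival probabilities to these. $\square$

## C Proof of Theorem 2

### C.1 Dimension One

Put $N=\alpha^{-1/3}$, fix $0<s<t$, and consider times in $[sN,tN]$. Since $\sqrt\alpha=N^{-3/2}$ and $a>1/2$, (8) applies at radii smaller than the target. Fix $0<\epsilon<(1-a)/4$, and define
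$$v_*=N^{-a/2-\epsilon},\qquad I_n=\mathbb I(Y_n\in\mathcal T_\alpha),\qquad J_n=I_n\mathbb I(|X_n|>v_*).$$
We call a visit *fast* if $J_n=1$, and compute the factorial moments of the number of fast visits.

*Step 1: almost all visits are fast.* Suppose $m\ge\theta n$ and $n-m\ge\delta N$. Apply Lemma 2 to the pair $(nY_n,X_n)$, with
$$Q_j=(nW_{j,n},\ \gamma_j\Phi_{j,n})',\qquad S=\operatorname{diag}(N^{-1},v_*^2).$$
The diagonal entries of $S_m$ are of orders $N$ and $\gamma_n$, and its off-diagonal entry is $O(1)$. Thus $\det S_m\asymp N^{1-a}$, and
$$\mathbb E_m(I_n-J_n)\le K\frac{N^{-1/2}v_*}{N^{(1-a)/2}}+\mathrm{negl}=KN^{-1-\epsilon}+\mathrm{negl}.\tag{16}$$
In particular, with probability tending to one, $I_n=J_n$ throughout $[sN,tN]$.

*Step 2: fast visits do not cluster.* By (8),
$$\mathbb E_mI_n\le K\sqrt\alpha\,\varphi_{\alpha+C_{m,n}}(M_{m,n})+\mathrm{negl}.$$
Suppose $J_m=1$, and put $l=n-m$ and $l_0=N^{a-4\epsilon}$. If $1\le l\le l_0$, then (4) and $v_*\gg N^{-1/2}$ give
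$$n|M_{m,n}|\ge lv_*/K,\qquad n^2(\alpha+C_{m,n})\le K(N^{-1}+l^3N^{-2a}).$$
The mean is then at least $N^\epsilon/K$ standard deviations from zero, so $\mathbb E_mI_n$ is negligible. For $l>l_0$, (4) gives
$$\mathbb E_mI_n\le KN^{-1/2}\big(N^al^{-3/2}+l^{-1/2}\big)+\mathrm{negl}.$$
The first terms sum to $O(N^{(a-1)/2+2\epsilon})=o(1)$. Hence, on $\{J_m=1\}$ and with $K$ independent of $\delta\le t$,
$$\mathbb E_m\sum_{0<n-m\le\delta N}J_n\le K\sqrt\delta+o(1)+\mathrm{negl}.\tag{17}$$

*Step 3: separated visits.* Let $\rho=\sqrt\alpha/\log N$ and $\eta\in(0,1)$. By (2), the indicator of $\mathcal T_\alpha$ lies, up to negligible errors, between the convolutions of $\varphi_{\rho^2}$ with the indicators of $(1\mp\eta)\sqrt\alpha\,\mathcal E$. Integrate (8) over $y$, let $\eta\to0$, and use (16). For $m\ge\theta n$ and $n-m\ge\delta N$, we obtain
$$N\,\mathbb E_mJ_n=|\mathcal E|N^{-1/2}\varphi_{C_{m,n}}(M_{m,n})+o(1)+\mathrm{negl},\tag{18}$$
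where $|\mathcal E|=\sqrt{8/H}$.

For $0\le v<w$, let $g(v,w)$ be the value at zero of the centered normal density with variance $(1-(v/w)^{2p+1})V/w$. For $v>0$ this is the transition density of $Z$ from zero to zero, and $g(0,w)$ is the density of $Z(w)$ at zero.

On $\{J_m=1\}$, (5) and (6) turn the right side of (18) into $|\mathcal E|g(m/N,n/N)+o(1)+\mathrm{negl}$. Similarly, (18) and (9), with $\theta\to0$, give $N\,\mathbb EJ_n=|\mathcal E|g(0,n/N)+o(1)$.

*Step 4: moments.* Let $R=\sum_{sN\le n\le tN}J_n$, and expand $\mathbb E\binom Rr$ over increasing $r$-tuples of times. By (17) and successive conditioning, tuples with a gap below $\delta N$ contribute at most $rK^r\sqrt\delta+o(1)$. Step 3 evaluates the remaining tuples. Letting $\delta\to0$, and writing $v_0=0$, we get
$$\mathbb E\binom Rr\to|\mathcal E|^r\int_{s<v_1<\cdots<v_r<t}\prod_{i=1}^rg(v_{i-1},v_i)\,dv=\frac{|\mathcal E|^r}{r!}\mathbb E[L(t)-L(s)]^r.$$
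The equality is Kac's moment formula for local time [Fitzsimmons and Pitman, 1999]. It applies because $Z$ is a deterministic multiple of a deterministically time-changed Brownian motion.

Since $g(v,w)\le K(w-v)^{-1/2}$, these limits are at most $K^r/\sqrt{r!}$, which is summable. The Bonferroni inequalities give
$$\Pr\{R=0\}\to\mathbb E\exp\big(-|\mathcal E|[L(t)-L(s)]\big).$$
Now use Step 1 and Lemma 3, and let $s\to0$. This proves Part 1.

### C.2 Dimensions Three and Higher

By time change and time inversion, $Z(t)$ is a constant multiple of $t^p\widetilde B(t^{-2p-1})$, where $\widetilde B$ is Brownian motion with covariance $\Gamma$. For $d\ge3$ and every $\epsilon>0$, almost surely $|\widetilde B(v)|\ge v^{1/2-\epsilon}$ for all large $v$ [Dvoretzky and Erdős, 1951]. Thus $|Z(t)|\to\infty$ as $t\to0$. Also $Z(t)\to0$ as $t\to\infty$, so $0<\tau_Z<\infty$.

At this stopping time,
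$$Z(\tau_Z+h)-Z(\tau_Z)=\frac{p+1}{\tau_Z}\big[B(\tau_Z+h)-B(\tau_Z)\big]+O(h).$$
By the strong Markov property and the law of the iterated logarithm, $Z$ enters the interior of $\mathcal E$ immediately after $\tau_Z$. On $\{\tau_Z>s\}$, the first entrance time after $s$ is therefore continuous under locally uniform perturbations of the path and under the perturbations (2) of the target. Apply (1) and Lemma 3, and let $s\to0$. This proves Part 2.

When $p=0$, $Z(t)=\widetilde B(1/t)$. Let $e$ be the equilibrium measure of $\mathcal E$ [Chung, 1973]. This is the finite measure on $\partial\mathcal E$ for which the probability that $\widetilde B$ hits $\mathcal E$ from $x$ equals $\int\int_0^\infty\varphi_{v\Gamma}(x-y)\,dv\,e(dy)$. The Markov property at time $1/t$ gives
$$\Pr\{\tau_Z\le t\}=\int\int_{1/t}^\infty\varphi_{v\Gamma}(y)\,dv\,e(dy).$$
Hence $\tau_Z$ has density
$$\varphi_\Gamma(0)\,t^{d/2-2}\int\exp(-t\,y'\Gamma^{-1}y/2)\,e(dy),$$
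a scale mixture of $\chi^2_{d-2}$ densities. If $\Sigma=\varsigma^2H$, then $y'\Gamma^{-1}y=2/\varsigma^2$ on $\partial\mathcal E$. Together with (1), this proves Part 3. $\square$

## D Proof of Theorem 3

By A4,
$$\mathbb E_{j-1}|\xi_j^{(1)}-\xi_j^{(2)}|^2\le K\big(|X_{j-1}^{(1)}|+|X_{j-1}^{(2)}|\big).$$
Rosenthal's martingale inequality and Lemma 1 then give, for $q\ge4$,
$$\Big\|\sum_{j\le n}j^p(\xi_j^{(1)}-\xi_j^{(2)})\Big\|_q\le Kn^p\big(n^{1/2-a_1/4}+n^{1/q}\big).$$
Put $\beta=\max(a_2/2,\,1-a_1,\,1/2-a_1/4)<1/2$. By (3) and the Borel–Cantelli lemma, for each $\epsilon>0$, almost surely
$$|Y_n^{(1)}-Y_n^{(2)}|=O(n^{\beta-1+\epsilon}),\qquad|Y_n^{(i)}|=O(n^{\epsilon-1/2}).\tag{19}$$
Since $|\nabla f(x)|\le K|x|$, Part 1 follows.

By (19), the two rescaled paths in (1) converge jointly to the same process $Z$. The argument of Section C.2 then gives $(\alpha\tau_1,\alpha\tau_2)\Rightarrow(\tau_Z,\tau_Z)$, which proves Part 2.

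In Part 3, $a_1\ge2/3$ implies $\beta=a_2/2$. Fix $s\in(t_{a_2},1)$. By (19), the two recommendations differ by $o(\sqrt\alpha)$ uniformly over $n\ge\alpha^{-s}$. Among these times, let $\sigma_i$ be the first visit of solver $i$ to $\mathcal T_\alpha$, and let $\sigma_*$ be the first visit of solver 2 to $\mathcal T_{2\alpha}$. By (2), $\sigma_*\le\min(\sigma_1,\sigma_2)$ with probability tending to one.

Lemma 4 gives $u(\sigma_*)$, $u(\sigma_1)$ and $u(\sigma_2)$ the same limit law on $[s,1]$. Ordered random variables with a common limit law have a difference that tends to zero in probability. Hence $u(\sigma_1)-u(\sigma_2)\to0$ in probability.

Lemma 4 also shows that $u(\sigma_2)$ is asymptotically independent of $\min\{u(\tau_1),s\}$. Finally, $\tau_i=\sigma_i$ on $\{u(\tau_i)\ge s\}$, and the limiting probability of $\{u(\tau_2)<s\}$ vanishes as $s\downarrow t_{a_2}$. Taking this limit gives the stated joint law. $\square$
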